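# Limits of Consistent Estimation of Identifiable Countable Mixture Models from Grouped Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritchie, Vandermeulen and Scott proved that every identifiable finite mixture of square integrable densities can be estimated consistently from grouped observations. We determine how far this principle extends to countably many components. For every group size, no estimator is consistent for all identifiable countable mixtures, even if the components come from a known compact family of smooth densities. In fact, no Borel rule recovers all identifiable countable mixtures from their exact group densities. Consistent estimation of the infinite mixtures is possible precisely when their weights are known to decay at some rate, however slow. The lower bounds come from a construction that realizes any moment problem on a compact metric space as an identifiability problem for grouped observations.

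## 1 Introduction

A nonparametric mixture model is a density

$$p=\sum_{m=1}^{M}w_mp_m$$

with positive weights $w_m$ and unrestricted component densities $p_m$. Independent draws from $p$ do not determine the components. They can be determined when the data arrive in groups of $N$ observations that share a component.

Ritchie, Vandermeulen and Scott [1] showed that in this setting identifiability is essentially all that estimation requires. Suppose that $M$ is finite and known, that the components are square integrable, and that no other mixture with at most $M$ components has the same group law. Then their estimator recovers every weight and every component almost surely. The definition of identifiability makes equal sense for $M=\infty$, as is customary in Bayesian nonparametrics, and one may ask whether the theorem does too.

We answer this question for every $N\ge2$. The theorem fails for $M=\infty$, and the information that must replace the value of $M$ can be described exactly. Over a class specified by decay rates of the weights, the identifiable infinite mixtures can be estimated consistently if and only if a single rate dominates all the others. Without such a rate, not even a Borel function of the true group density recovers the mixture.

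We also show that for finite mixtures, neither knowledge of $M$ nor square integrability is needed. That guarantee cannot be extended to identifiable infinite mixtures with any prescribed rate. Every estimator that has it is inconsistent for some identifiable infinite mixture whose weights decay as fast as one likes.

## 2 Background and Previous Work

Vandermeulen and Scott [2] proved that a mixture of $M$ arbitrary distributions is identifiable from groups of size $2M-1$. With groups of size $2M$ it is unique among all finite mixtures. Independence conditions on the components reduce these sizes [2, 3]. Wei and Nguyen [4] give convergence rates for parametric components, and Li et al. [5] approximate arbitrary mixtures of discrete distributions by letting the group size grow. Newman [6] and Zheng and Zhou [7] give families of possibly continuous mixing measures that are determined by small groups.

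The closest negative result we know is due to Le et al. [8]. They show that when a kernel family is not identifiable, the minimax risk over discrete mixing measures stays bounded away from zero. A bound on worst-case risk does not exclude convergence at every identifiable mixture. That pointwise guarantee is the one proved in [1], and the one we rule out.

Topological obstructions to consistency go back to Le Cam and Schwartz [9]. Dembo and Peres [10] used Baire category, and sequences of closed sets, to study when consistent tests exist. We use both ideas. The new step is to produce such an obstruction among mixtures that are identifiable against all nonparametric competitors. Doob's theorem [11] does not conflict with our results, since it gives consistency only outside a null set of a prior.

Our construction uses Newton interpolation on lower sets [12]. Matching finitely many moments with signed weights is familiar from finite forms of de Finetti's theorem [13]. The use of second moments to confine competing components to a linear span comes from [1, 2]. Our estimator tracks the sum of squared weights, following the weak atomic topology of Ethier and Kurtz [14].

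## 3 Notation

Write $\mathbb N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. A *multi-index* $i$ is a finitely supported sequence of nonnegative integers. For $u\in\mathbb R^{\mathbb N}$ put

$$|i|=\sum_j i_j,\qquad u^i=\prod_ju_j^{i_j},\qquad \binom ui=\prod_j\binom{u_j}{i_j}.$$

A set of multi-indices is a *lower set* if, along with $k$, it contains every $i\le k$. Sequence spaces carry the product topology.

A *mixing measure* is a Borel probability measure on the space of probability measures on $\mathbb R^d$. The set of mixing measures is denoted by $\mathcal M$. Both spaces carry the weak topology and are Polish. We identify a density with its measure.

A *rate* is a nonincreasing sequence $r=(r_k)$ in $(0,1]$ that tends to zero. For a probability measure $Q$, let

$$\tau_k(Q)=1-\max\{Q(F):|F|\le k\}$$

be the mass outside its $k$ heaviest atoms.

## 4 Problem Statement

Fix $d\ge1$ and $N\ge2$. The *group law* of a mixing measure $Q$ is

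$$V_N(Q)=\int\nu^{\times N}\,dQ(\nu).$$

We use the same formula when $Q$ is any finite measure. The data are $n$ independent groups with law $V_N(P)$, where $P$ is a *mixture*. This means that $P=\sum_{m=1}^Mw_m\delta_{p_m}$ with $M\le\infty$, positive weights and distinct densities.

As in [1, 2], $P$ is *identifiable* if no other mixture with at most $M$ components has the same group law. For $M=\infty$ the competitors are all finite and countably infinite mixtures. Allowing components without densities would change nothing, because $V_N(Q)=V_N(P)$ forces every atom of $Q$ to have a density. We call $P$ *determined* if no other element of $\mathcal M$ has its group law.

Let $\mathcal I_{\rm fin}$ be the class of identifiable finite mixtures. For a rate $r$, let $\mathcal I(r)$ be the class of identifiable infinite mixtures with $\tau_k(P)=O(r_k)$. The implied constant may depend on $P$.

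An estimator is a sequence of Borel maps $\hat P_n$ from the data to $\mathcal M$. It is *consistent* at $P$ if $\hat P_n\to P$ in $\mathcal M$ in probability. Our lower bounds exclude even this weak property.

Our upper bounds use the distance

$$D(P,P')=\inf\sum_m\|w_mp_m-w'_mp'_m\|_1 ,$$

where each list of components is padded with infinitely many zero terms and the infimum is over all orderings. An estimator is *strongly consistent* at $P$ if its values are mixtures and $D(\hat P_n,P)\to0$ almost surely. This gives convergence of every weight and $L^1$ convergence of every component, up to relabeling, which is the conclusion of [1].

A *smooth family* is an $L^1$-compact set of $C^\infty$ densities that vanish outside $[0,1]^d$, are positive almost everywhere on it, and have uniformly bounded derivatives of each order.

## 5 A Mixture Model That Encodes a Moment Problem

The construction takes as input a rate $\rho$, a compact metric space $K$, and continuous real functions $e_j,f_j$ on $K$, $j\in\mathbb N$. We assume that the $e_j$ separate points and that $f_1=1$. We will attach a component to each point of $K$ and add countably many *slack components*. The slack weights will absorb every feature of a measure $\mu$ on $K$ except the integrals $\int f_j\,d\mu$.

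**The index set.** Let $\mathcal G$ be the linear span of the polynomials $1,u_j,u_j^2$, $j\in\mathbb N$. Define

$$J=\Big\{i:\sum_j\lceil i_j/2\rceil\le N\Big\},\qquad I=\{i\in J:i_{2j}<2N\text{ for all }j\}.$$

Both are countable compact lower sets, and $|i|\le2N$ on $J$. An element of $J\setminus I$ has a single nonzero entry, equal to $2N$ and in an even position. The products of $N$ elements of $\mathcal G$ span the space

$$\operatorname{span}\{u^i:i\in J\}=\operatorname{span}\Big\{\binom ui:i\in J\Big\}.\tag{1}$$

**The embedding.** Put $\eta_j=2^{-j}\rho_{(2N+1)^j}$. The polynomial $v\mapsto\binom v{2N}$ has a simple zero at $0$, so it has a continuous local inverse there. Using this inverse, define $u:K\to\mathbb R^{\mathbb N}$ by

$$u_{2j-1}(z)=\kappa_je_j(z),\qquad\binom{u_{2j}(z)}{2N}=\kappa_jf_j(z).\tag{2}$$

The constants $\kappa_j>0$ are chosen so small that $|u_j(z)|\le\eta_j$ for all $j$ and $z$. The map $u$ is continuous and injective. Its image misses $I$, since $0<|u_2(z)|<1$. We identify $K$ with its image and set $Z=K\cup I$, a compact subset of $[-1,2N]^{\mathbb N}$. For $i\in I$ and $u\in K$ define

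$$\ell_i(u)=\sum_{k\in I,\ k\ge i}(-1)^{|k-i|}\binom ki\binom uk.\tag{3}$$

**The components.** Let $g_1,g_2,\dots$ list the elements of $\mathcal G$ that have rational coefficients and are strictly positive on $Z$. For $l\ge0$ let $b_l$ be a $C^\infty$ density that is positive exactly on

$$B_l=(2^{-l-1},2^{-l})\times(0,1)^{d-1}.$$

Choose $\gamma_l>0$ with $\gamma_l(1+\|b_l\|_{C^l})\max_Zg_l\le2^{-l-1}$, and put

$$p_u=b_0+\sum_{l\ge1}\gamma_lg_l(u)(b_l-b_0),\qquad u\in Z.\tag{4}$$

The slack components are the $p_i$ with $i\in I$. For a finite measure $\mu$ on $K$ and a summable nonnegative sequence $c=(c_i)_{i\in I}$, write

$$[\mu,c]=\int_K\delta_{p_u}\,d\mu(u)+\sum_{i\in I}c_i\delta_{p_i}.$$

## 6 Theoretical Results

This section states the results and sketches the arguments. Complete proofs are in Appendices A–D. The first theorem lists every competitor of $[\mu,c]$, with no restriction on the competitor's components.

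**Theorem 1.** *The densities $p_u$, $u\in Z$, are distinct, depend continuously on $u$ in $L^1$, and form a smooth family. The functions $\ell_i$ are continuous, and the following hold.*

*(a) The set $I$ has an enumeration $i(1),i(2),\dots$ with $\sum_{m>k}\|\ell_{i(m)}\|_\infty=O(\rho_k)$.*

*(b) If all but finitely many of the $e_j$ and $f_j$ vanish on a set $K'\subset K$, then so do all but finitely many of the $\ell_i$.*

*(c) A finite measure $Q$ satisfies $V_N(Q)=V_N([\mu,c])$ if and only if $Q=[\mu',c']$, where*

$$\int f_j\,d\mu'=\int f_j\,d\mu\quad(j\in\mathbb N),\qquad c'_i+\int\ell_i\,d\mu'=c_i+\int\ell_i\,d\mu\quad(i\in I).$$

*Proof Sketch.* The law of a pair forces a competing component to obey every linear relation among the $p_u$. Nonnegativity on the sets $B_l$ then forces it to be one of the $p_u$. On $Z$, the group law records exactly the moments in (1), and interpolation turns these into the two sets of equations. ∎

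The next result extends the consistency theorem of [1].

**Theorem 2.** *Each of the following classes admits an estimator that is strongly consistent at all of its members:*

*(a) $\mathcal I_{\rm fin}$, with $M$ unknown and arbitrary component densities;*

*(b) $\mathcal I(r)$, for any given rate $r$;*

*(c) the class of determined mixtures.*

*Proof Sketch.* Each class is handled by an increasing sequence of closed subsets of $\mathcal M$. We select the first subset that fits the empirical distribution function. Within it we match a density estimate and an estimate of $\sum_mw_m^2$. The second term prevents a true component from being split among several fitted ones. ∎

Weights with finite entropy $H$ satisfy $\tau_k\le H/\log(k+1)$, because the $m$th largest weight is at most $1/m$. A single estimator therefore covers all identifiable infinite mixtures of finite entropy.

We now turn to lower bounds. Parts (a) and (b) of Theorem 2 cannot be achieved together, however fast the rate.

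**Theorem 3.** *For every rate $r$, no estimator is consistent on $\mathcal I_{\rm fin}\cup\mathcal I(r)$.*

*Proof Sketch.* We build a continuous family of group densities $q_x$, $x\in\{0,1\}^{\mathbb N}$. The mixing measures with group density $q_x$ form a segment. If $x$ has finitely many ones, the first endpoint has the fewest components. Otherwise the second endpoint is the only countable mixture on the segment. Baire's theorem shows that no sequence of tests separates the two cases. ∎

Suppose next that the statistician is told that $M=\infty$, just as $M$ is given in [1]. Our main result says that Theorem 2(b) is then optimal. Only slow rates are at issue, so we consider rates that are at least $1/k$.

**Theorem 4.** *Let $\mathcal R$ be a nonempty set of rates, each satisfying $r_k\ge1/k$. The following are equivalent.*

*(i) Some estimator is consistent on $\bigcup_{r\in\mathcal R}\mathcal I(r)$.*

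*(ii) Some estimator is strongly consistent on $\bigcup_{r\in\mathcal R}\mathcal I(r)$.*

*(iii) There is a rate $r^*$ such that $r_k=O(r^*_k)$ for every $r\in\mathcal R$.*

*Proof Sketch.* At any finite sample size, a competitor with a continuous part looks like one in which that part has been cut into many atoms. The first is not a countable mixture, while the second may be the truth. The number of atoms needed to mislead a given estimator defines $r^*$. If some $r\in\mathcal R$ exceeds $r^*$ infinitely often, one mixture in $\mathcal I(r)$ misleads the estimator infinitely often. ∎

No rate dominates all others, since $\max\{\sqrt{r_k^*},1/k\}$ is not $O(r^*_k)$. Moreover, the components used to prove Theorem 4 do not depend on the estimator. This gives the following.

**Corollary 1.** *For every $N\ge2$ there is a smooth family such that no estimator is consistent at all identifiable infinite mixtures with components in that family.*

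The last result shows that the obstruction persists when there is no sampling error.

**Theorem 5.** *There is no Borel map $\Psi:L^1(\mathbb R^{Nd})\to\mathcal M$ such that $\Psi(V_N(P))=P$ for every identifiable infinite mixture $P$.*

*Proof Sketch.* For any Borel set $E\subset\{0,1\}^{\mathbb N}$, we build a continuous family $q_x$ whose identified mixture reveals whether $x\in E$. A Borel map $\Psi$ would then place all Borel sets in one level of the Borel hierarchy. ∎

## 7 Conclusion

For grouped observations, identifiability implies consistent estimation on finite mixtures, and on infinite mixtures whose weights decay at a known rate. These two guarantees are incompatible, and the second cannot dispense with the rate. The obstruction comes from mixing measures with a continuous part, which identifiability ignores but which countable mixtures can approximate. Theorem 2(c) shows that every counterexample must involve such measures. Our components are smooth and share a common support, but they are built for the purpose. We do not know whether a standard parametric family shows the same behavior.

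# Appendices

## A Proof of Theorem 1

### A.1 The Components

The choice of $\gamma_l$ makes (4) converge in every $C^m$ norm, uniformly in $u\in Z$. The coefficient of $b_0$ is at least $1/2$, and the coefficient of every other $b_l$ is positive. Thus the $p_u$ are densities, depend continuously on $u$ in $L^1$, and form a smooth family.

We have $\int_{B_l}p_u=\gamma_lg_l(u)$ for $l\ge1$. The list $(g_l)$ contains $1$, $u_j+2$ and $u_j^2+1$, so it spans $\mathcal G$. Hence for every $g\in\mathcal G$ there is a bounded Borel function $\chi_g$ with

$$\int\chi_g\,p_u=g(u)\qquad(u\in Z).\tag{5}$$

In particular, $p_u$ determines $u$.

### A.2 Proof of Parts (a) and (b)

For $|v|\le1$ and $m\ge1$ we have $|\binom vm|\le|v|$. Therefore

$$\Big|\binom uk\Big|\le\prod_{j:k_j>0}\eta_j\qquad(u\in K).$$

The sum of these products over $k\in I$ is at most $\prod_j(1+2N\eta_j)\le e^{2N}$. The sum over those $k$ with $k_j>0$ is at most $2Ne^{2N}\eta_j$. Also, $\sum_{i\le k}\binom ki=2^{|k|}\le4^N$. It follows that the series (3) converge absolutely and uniformly, even after summation over $i$, and that

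$$\sum_{i:i_j>0}\|\ell_i\|_\infty\le C_N\eta_j .$$

Let $n_j\le(2N+1)^j$ be the number of elements of $I$ supported in $[j]$, with $n_0=1$. Enumerate $I$ in order of the last nonzero position. If $n_{j-1}\le k<n_j$, every element after the $k$th has a nonzero entry in a position $j'\ge j$. The tail in (a) is then at most

$$C_N\sum_{j'\ge j}\eta_{j'}\le C_N\rho_{(2N+1)^j}\le C_N\rho_k.$$

Under the hypothesis of (b), there is $j_0$ such that $u_j=0$ on $K'$ for all $j>j_0$. If $i$ is not supported in $[j_0]$, every term of (3) vanishes on $K'$. This proves (b).

### A.3 Proof of Part (c)

We first show that a competitor can use only the components (4).

**Lemma 1.** *If $V_N(Q)=V_N([\mu,c])$, then $Q$ is concentrated on $\{p_u:u\in Z\}$.*

*Proof.* Taking marginals shows that the two measures also have the same $V_1$ and $V_2$. Suppose that $\chi$ is bounded and $\int\chi p_u=0$ for all $u\in Z$. Then

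$$\int\Big(\int\chi\,d\nu\Big)^2dQ(\nu)=\int\chi\otimes\chi\;dV_2([\mu,c])=0,$$

so $\int\chi\,d\nu=0$ for $Q$-almost every $\nu$.

Put $U_j(\nu)=\int\chi_{u_j}d\nu$ and $W_j(\nu)=\int\chi_{u_j^2}d\nu$. For $g\in\mathcal G$, let $\tilde g(\nu)$ be obtained by replacing each $u_j$ with $U_j(\nu)$ and each $u_j^2$ with $W_j(\nu)$. Consider the countably many relations

$$\nu\Big(\bigcup_{l\ge0}B_l\Big)=1,\qquad \nu(A\cap B_l)=\nu(B_l)\int_Ab_l\quad(l\ge0),\qquad \nu(B_l)=\gamma_l\tilde g_l(\nu)\quad(l\ge1),\tag{6}$$

where $A$ ranges over rational boxes. Each has the form $\int\chi\,d\nu=0$ with $\chi$ bounded, and each holds for every $p_u$. Hence all of them hold $Q$-almost everywhere. In particular, $\tilde g_l(\nu)\ge0$ for every $l$.

Apply this to $g_l=(u_j-a)^2+\epsilon$, with $a$ and $\epsilon>0$ rational. Letting $a\to U_j(\nu)$ and $\epsilon\to0$ gives $W_j\ge U_j^2$. The integral $\int(W_j-U_j^2)\,dQ$ depends only on $V_1(Q)$ and $V_2(Q)$, so it is zero by (5). Thus $W_j=U_j^2$ almost everywhere. Writing $U=(U_j)$, we obtain

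$$g_l(U)=\tilde g_l(\nu)\ge0\qquad\text{for all }l.$$

Suppose that $U\notin Z$. Since $Z$ is compact, there is $m$ such that $(U_1,\dots,U_m)$ lies outside the projection of $Z$ to $\mathbb R^m$. Choose an open ball that contains this point, has rational center $a$ and rational radius $\epsilon$, and whose closure misses the projection. The polynomial $\sum_{j\le m}(u_j-a_j)^2-\epsilon^2$ is one of the $g_l$ and is negative at $U$. This is a contradiction. Hence $U\in Z$, and (6) gives $\nu=p_U$. ∎

By Lemma 1, it remains to compare $[\mu,c]$ with $[\mu',c']$. View both as measures on $Z$. They have the same group law if and only if they give the same integral to every polynomial in (1). One direction follows by testing against products of the functions in (5), and the other by expanding (4). We compute these integrals in the basis $\binom um$, $m\in J$.

Suppose that $m\in J\setminus I$, so that $m_{2j}=2N$ for some $j$. Then $\binom im=0$ for all $i\in I$. By (2), the integral of $\binom um$ is $\kappa_j\int f_j\,d\mu$. These values of $m$ give the first set of equations.

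Now let $m\in I$. Since $I$ is a lower set, binomial inversion gives, for $u\in K$,

$$\sum_{i\in I}\ell_i(u)\binom im=\sum_{k\in I}\binom uk\sum_{i\le k}(-1)^{|k-i|}\binom ki\binom im=\binom um .$$

The integral of $\binom um$ is therefore

$$\sum_{i\in I}\Big(c_i+\int\ell_i\,d\mu\Big)\binom im .$$

Here $\binom im=0$ unless $i\ge m$, and $\binom mm=1$. Downward induction on $|m|\le2N$ shows that these sums determine the numbers $c_i+\int\ell_i\,d\mu$. The converse is immediate. This gives the second set of equations and completes the proof. ∎

## B Proof and General Form of Theorem 2

We prove the following more general statement.

**Theorem 2a.** *Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be closed subsets of $\mathcal M$. There is an estimator that is strongly consistent at every mixture $P$ which, for some $j$, is the only element of $\mathcal F_j$ with group law $V_N(P)$.*

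### B.1 Intermediate Results

The map $V_N$ is weakly continuous. If $V_N(Q_n)$ converges weakly, the mean measures $V_1(Q_n)$ are tight. Markov's inequality and Prokhorov's theorem then show that $(Q_n)$ is tight. We will use this in the following form.

**Fact.** If $V_N(Q_n)\to V_N(P)$ weakly, then $(Q_n)$ is relatively compact in $\mathcal M$, and all its limit points have group law $V_N(P)$.

Let $s(Q)=\sum_\nu Q(\{\nu\})^2$. This is the mass that $Q\times Q$ gives to the diagonal, so it is upper semicontinuous by the portmanteau theorem. The same holds when the sum is restricted to a closed set of $\nu$.

**Lemma 2.** *Let $Q_n$ and $P=\sum_mw_m\delta_{p_m}$ be mixtures. Suppose that $Q_n\to P$ in $\mathcal M$, that $s(Q_n)\to s(P)$, and that $\|V_N(Q_n)-V_N(P)\|_1\to0$. Then $D(Q_n,P)\to0$.*

*Proof.* Fix $m$. In a metric for the weak topology, take a closed ball $B$ around $p_m$ with $P(\partial B)=0$. Upper semicontinuity on the closure of $B^c$, together with $s(Q_n)\to s(P)$, gives

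$$\liminf_n\sum_{\nu\in B}Q_n(\{\nu\})^2\ge w_m^2.$$

Since $Q_n(B)\to P(B)$, the heaviest atom of $Q_n$ in $B$ has weight between $w_m^2/P(B)-o(1)$ and $P(B)+o(1)$. Shrinking $B$ slowly, we find components $p_{n,m}$ of $Q_n$ with weights $w_{n,m}\to w_m$ and with $p_{n,m}\to p_m$ weakly.

We upgrade this to $L^1$ convergence. Let $\varphi_a$ be the centered Gaussian density with covariance $a^2$ times the identity. Put

$$h=\operatorname{sign}(p_{n,m}-\varphi_a*p_{n,m}),\qquad\chi=h-\varphi_a*h.$$

Since $|\chi|\le2$,

$$\begin{aligned}w_{n,m}\|p_{n,m}-\varphi_a*p_{n,m}\|_1^2&=w_{n,m}\Big(\int\chi p_{n,m}\Big)^2\le\int\chi\otimes\chi\;dV_2(Q_n)\\&\le4\|V_N(Q_n)-V_N(P)\|_1+\sum_lw_l\|p_l-\varphi_a*p_l\|_1^2 .\end{aligned}$$

The last sum tends to zero as $a\to0$, by dominated convergence. For fixed $a$, weak convergence and Scheffé's lemma give $\varphi_a*p_{n,m}\to\varphi_a*p_m$ in $L^1$. Letting $n\to\infty$ and then $a\to0$ proves that $\|p_{n,m}-p_m\|_1\to0$.

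Order the $w_m$ decreasingly and fix a finite $k\le M$. For large $n$ the components $p_{n,1},\dots,p_{n,k}$ are distinct. Matching them with $p_1,\dots,p_k$ gives $\limsup_nD(Q_n,P)\le2\tau_k(P)$. Now take $k=M$ if $M$ is finite, and let $k\to\infty$ otherwise. ∎

### B.2 Proof of Theorem 2a

The space of mixtures is separable under $D$, since $\ell^1(L^1)$ is separable. Moreover,

$$|s(Q)-s(Q')|\le2D(Q,Q'),\qquad\|V_N(Q)-V_N(Q')\|_1\le(2N+1)D(Q,Q').$$

Fix an enumerated countable set $\mathcal C_j$ that is $D$-dense among the mixtures in $\mathcal F_j$.

Let $E_n$ be the empirical law of the groups, and let $d_K$ be the supremum distance between distribution functions on $\mathbb R^{Nd}$. Let $\tilde q_n$ be the Gaussian kernel density estimate from the groups, with bandwidth $n^{-1/(2Nd)}$. We use two standard facts, both of which hold almost surely:

- $d_K(E_n,V_N(P))\le\frac12n^{-1/3}$ for all large $n$, by the Vapnik–Chervonenkis inequality [15] and the Borel–Cantelli lemma.
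- $\|\tilde q_n-V_N(P)\|_1\to0$, whatever the group density [16].

Define

$$\mathcal S_{n,j}=\{Q\in\mathcal C_j:d_K(V_N(Q),E_n)\le n^{-1/3}\}.$$

Let $\hat\jmath$ be the least $j$ for which this set is nonempty. If there is none, output a fixed mixture. Otherwise put $\hat s=\sup\{s(Q):Q\in\mathcal S_{n,\hat\jmath}\}$. Let $\hat P_n$ be the first element of $\mathcal C_{\hat\jmath}$ that comes within $1/n$ of the infimum, over $\mathcal C_{\hat\jmath}$, of

$$\|V_N(Q)-\tilde q_n\|_1+|s(Q)-\hat s|.\tag{7}$$

Only countable operations are involved, so $\hat P_n$ is Borel.

Let $P$ be as in the theorem, and let $j^*$ be the least index with $P\in\mathcal F_{j^*}$. Because the sets are nested, $P$ is the only element of $\mathcal F_{j^*}$ with its group law, and no earlier set contains such an element. By the Fact, $\mathcal S_{n,j}$ is eventually empty for each $j<j^*$. For large $n$, the set $\mathcal S_{n,j^*}$ contains elements arbitrarily close to $P$ in $D$. Hence eventually $\hat\jmath=j^*$ and $\hat s\ge s(P)$.

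Again by the Fact, every sequence $Q_n\in\mathcal S_{n,j^*}$ converges to $P$ in $\mathcal M$. Upper semicontinuity now gives $\hat s\to s(P)$. The infimum of (7) therefore tends to zero. It follows that $\|V_N(\hat P_n)-V_N(P)\|_1\to0$ and $s(\hat P_n)\to s(P)$. The Fact gives $\hat P_n\to P$ in $\mathcal M$, and Lemma 2 finishes the proof. ∎

### B.3 Proof of Theorem 2

Each $\tau_k$ is lower semicontinuous on $\mathcal M$. To see this, suppose that $Q_n\to Q$ and $Q_n(F_n)\ge a$ with $|F_n|\le k$. Choose a compact set $L$ with $Q_n(L)\ge1-\epsilon$ for all $n$. Along a subsequence, the points of $F_n\cap L$ converge to a set $F$ with $|F|\le k$. The portmanteau theorem, applied to closed neighborhoods of $F$, gives $Q(F)\ge a-\epsilon$. Since $\epsilon$ is arbitrary, $\tau_k(Q)\le1-a$.

We may therefore apply Theorem 2a with

$$\mathcal F_j=\{\tau_j=0\},\qquad\mathcal F_j=\{\tau_k\le jr_k\text{ for all }k\},\qquad\mathcal F_j=\mathcal M$$

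for parts (a), (b) and (c), respectively. In the first two cases every element of $\mathcal F_j$ is purely atomic, so identifiability supplies the required uniqueness. ∎

## C Proof of Theorem 3

### C.1 Families with Prescribed Competitors

The following consequence of Theorem 1 underlies all three lower bounds. Its data are:

- compact metric spaces $X$, $\Omega$ and $T$, and a rate $\rho$;
- a continuous surjection $\xi:\Omega\to X$ and a continuous label $\sigma:\Omega\to\{0,1\}$;
- a weakly continuous family $(\lambda_\omega)_{\omega\in\Omega}$ of probability measures on $T$.

Put $K=\Omega\times T$ and $\mu_\omega=\delta_\omega\times\lambda_\omega$. Call a sequence $(f_j)$ with $f_1=1$ *admissible* if it has the following property for every $\omega$. The measures on $K$ with the same $f_j$-integrals as $\mu_\omega$ are exactly the averages $\int\mu_{\omega'}\,d\pi(\omega')$, where $\pi$ is a probability measure on the fiber $\xi^{-1}(\xi(\omega))$.

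An admissible sequence always exists. Take the functions

$$1,\qquad\alpha(\xi(\omega)),\qquad\beta(\omega)\Big(\gamma(t)-\int\gamma\,d\lambda_\omega\Big),\tag{8}$$

with $\alpha,\beta,\gamma$ ranging over countable dense subsets of $C(X),C(\Omega),C(T)$. The first two types force the $\Omega$-marginal to be a probability measure $\pi$ on the fiber. By the Stone–Weierstrass theorem, the third type then forces the measure to be $\int\mu_{\omega'}\,d\pi$. Conversely, every such average has the required integrals.

Apply the construction of Section 5 with an admissible $(f_j)$ and any separating $(e_j)$. Put $L_i(\omega)=\int\ell_i\,d\mu_\omega$. Choose continuous functions $h_i$ on $X$ such that

$$2|L_i(\omega)|\le h_i(\xi(\omega))\le2\|\ell_i\|_\infty\qquad(\omega\in\Omega).\tag{9}$$

For instance, $h_i$ may be the constant $2\|\ell_i\|_\infty$. Let $P_\omega$ be the measure

$$R_\omega=\big[\mu_\omega,\ \big(h_i(\xi(\omega))-L_i(\omega)\big)_{i\in I}\big]$$

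divided by its total mass, which is at least $1$.

**Lemma 3.** *The mixing measures $P_\omega$ have the following properties.*

*(a) There is an $L^1$-continuous family $(q_x)_{x\in X}$ with $V_N(P_\omega)=q_{\xi(\omega)}$. The mixing measures with group law $q_x$ are exactly the averages $\int P_\omega\,d\pi(\omega)$, where $\pi$ is a probability measure on $\xi^{-1}(x)$.*

*(b) There is a constant $C$ with $\tau_{2k}(P_\omega)\le\tau_k(\lambda_\omega)+C\rho_k$ for all $k$ and $\omega$.*

*(c) There are disjoint open sets $O_0,O_1\subset\mathcal M$ with $P_\omega\in O_{\sigma(\omega)}$. For any estimator, the function*

$$\psi_n(x)=\Pr\nolimits_{q_x}(\hat P_n\in O_0)$$

*is continuous. If the estimator is consistent at $P_\omega$, then $\psi_n(\xi(\omega))\to1-\sigma(\omega)$.*

*Proof.* By Theorem 1(c) and admissibility, the finite measures with the same group law as $R_\omega$ are exactly the averages of the $R_{\omega'}$ over the fiber of $\omega$. In particular, the group law and the total mass are constant on fibers.

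The slack weights are continuous in $\omega$ and are bounded by the summable sequence $3\|\ell_i\|_\infty$. The map $u\mapsto p_u^{\times N}$ is continuous from the compact set $K$ into $L^1$. Hence $P_\omega$ is continuous in $\mathcal M$, and $V_N(P_\omega)$ is continuous in $L^1$. A continuous surjection between compact metric spaces is a quotient map, so $q_x$ is continuous in $x$. This proves (a).

For (b), keep the $k$ heaviest atoms of $\mu_\omega$ and the first $k$ slack components, and use Theorem 1(a).

The map $\omega\mapsto P_\omega$ is continuous and injective. The images of $\{\sigma=0\}$ and $\{\sigma=1\}$ are therefore disjoint compact sets, and have disjoint open neighborhoods $O_0$ and $O_1$. Finally,

$$|\psi_n(x)-\psi_n(x')|\le n\|q_x-q_{x'}\|_1,$$

and the last assertion follows from the definition of consistency. ∎

### C.2 Finite and Infinite Mixtures

Given the rate $r$, put $\rho_k=r_{2k+1}$ and $\epsilon_l=2^{-l}\rho_{2^{l+1}}$. Take

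$$X=\{0,1\}^{\mathbb N},\qquad\Omega=X\times\{0,1\},\qquad T=\{0,1\}^{\{0,1,2,\dots\}},$$

with $\xi$ and $\sigma$ the two projections of $\Omega$. Under $\lambda_{x,\sigma}$, let the coordinates $t_l$ be independent with means

$$\theta_0(x,\sigma)=\sigma/2,\qquad\theta_l(x,0)=x_l/2,\qquad\theta_l(x,1)=x_l\epsilon_l\qquad(l\ge1).$$

Let the $e_j$ be the coordinates $\sigma$, $x_l$ and $t_l$. Let the $f_j$ be the constant $1$, the coordinates $x_l$, and the functions

$$\mathbf 1\{(\sigma,t_0,\dots,t_{l-1})=a\}\,\big(t_l-\theta_l(x,\sigma)\big),\qquad l\ge0,\ a\in\{0,1\}^{l+1}.$$

This sequence is admissible. Indeed, the integral of $x_l$ must equal a prescribed value $0$ or $1$, which fixes $x$ almost surely. The remaining functions fix the conditional law of $t$ given $\sigma$.

Put $h_i(x)=2\max_\sigma|L_i(x,\sigma)|$, which is continuous and satisfies (9). By Lemma 3(a), the mixing measures with group law $q_x$ are

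$$(1-\pi)P_{x,0}+\pi P_{x,1},\qquad0\le\pi\le1.\tag{10}$$

Each of them contains the slack component $p_i$ exactly when $h_i(x)>0$.

*Suppose that $x$ has $m<\infty$ ones.* Both $\mu_{x,0}$ and $\mu_{x,1}$ are concentrated on

$$K'=\{x\}\times\{0,1\}\times\{t:t_l\le x_l\text{ for all }l\ge1\}.$$

All but finitely many $e_j$ and $f_j$ vanish on $K'$. By Theorem 1(b), the number $S$ of indices with $h_i(x)>0$ is finite. Thus $P_{x,0}$ has $2^m+S$ components, while every other measure in (10) has at least $2^{m+1}+S$. Hence $P_{x,0}\in\mathcal I_{\rm fin}$.

*Suppose that $x$ has infinitely many ones.* Then $\lambda_{x,0}$ has no atoms, so (10) is not a mixture unless $\pi=1$. Under $\lambda_{x,1}$, the $2^{l+1}$ sequences that vanish after position $l$ carry all the mass except at most

$$\sum_{j>l}\epsilon_j\le\rho_{2^{l+2}}.$$

Thus $\tau_k(\lambda_{x,1})\le\rho_k$ for $k\ge2$. The measure $\lambda_{x,1}$ is therefore purely atomic, and it has infinitely many atoms. Lemma 3(b) gives $\tau_{2k}(P_{x,1})=O(r_{2k+1})$, so $\tau_k(P_{x,1})=O(r_k)$. Hence $P_{x,1}\in\mathcal I(r)$.

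Suppose an estimator is consistent on both classes. By Lemma 3(c), the continuous functions $\psi_n$ converge pointwise to the indicator that $x$ has finitely many ones. This indicator is discontinuous everywhere. By Baire's theorem, a pointwise limit of continuous real functions on a compact metric space has a point of continuity [17, Theorem 24.14]. This contradiction proves Theorem 3. ∎

## D Proofs of Theorems 4 and 5

### D.1 Coding a Closed Graph

Let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. For $y\in\bar{\mathbb N}^{\mathbb N}$, define a probability measure $\lambda_y$ on $T=[0,1]$ that gives mass $2^{-l}$ to the interval $(2^{-l},2^{1-l}]$. If $y_l<\infty$, this mass is divided equally among the points $2^{-l}(1+a/y_l)$, $a\in[y_l]$. If $y_l=\infty$, it is spread uniformly over the interval.

The map $y\mapsto\lambda_y$ is weakly continuous. The measure $\lambda_y$ is purely atomic if and only if $y\in\mathbb N^{\mathbb N}$, and then

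$$\tau_k(\lambda_y)\le2^{-l}\qquad\text{whenever }k\ge y_1+\dots+y_l.\tag{11}$$

Let $X$ be a compact metric space. Let $\Gamma\subset X\times\{0,1\}\times\mathbb N^{\mathbb N}$ be a closed set that contains exactly one point $\omega(x)=(x,\sigma(x),y(x))$ above each $x\in X$. Let $\Omega$ be its closure in the compact space $X\times\{0,1\}\times\bar{\mathbb N}^{\mathbb N}$.

Apply Appendix C.1 with $\xi$ and $\sigma$ the first two projections, $\lambda_{(x,\sigma,y)}=\lambda_y$, and $\rho_k=1/k$. Use the functions (8) and the constant choice of $h_i$. Write $P^x=P_{\omega(x)}$.

**Lemma 4.** *Every $P^x$ is an identifiable infinite mixture.*

*Proof.* Since $y(x)\in\mathbb N^{\mathbb N}$, the measure $P^x$ is an infinite mixture. By Lemma 3(a), any mixture with the same group law has the form $\int P_\omega\,d\pi$, with $\pi$ on the fiber above $x$. The measure $\int\delta_\omega\times\lambda_\omega\,d\pi$ must then be purely atomic. So $\pi$ is purely atomic, and $\lambda_\omega$ is purely atomic for each atom $\omega=(x,\sigma,y)$ of $\pi$.

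Such an atom has $y\in\mathbb N^{\mathbb N}$. Because $\Gamma$ is closed in $X\times\{0,1\}\times\mathbb N^{\mathbb N}$, the atom belongs to $\Gamma$ and hence equals $\omega(x)$. Therefore $\pi=\delta_{\omega(x)}$. ∎

### D.2 Proof of Theorem 4

Theorem 2(b) shows that (iii) implies (ii), and clearly (ii) implies (i). Assume (i).

**The family.** Take $X=\bar{\mathbb N}^{\mathbb N}$. If $x\in\mathbb N^{\mathbb N}$, put $\sigma(x)=1$ and $y(x)=x$. Otherwise let $m$ be the first position with $x_m=\infty$, and put

$$\sigma(x)=0,\qquad y(x)=(m,x_1,\dots,x_{m-1},1,1,\dots).$$

The resulting graph $\Gamma$ is closed. For $\sigma=1$ it is defined by $x=y$. On the clopen set where $\sigma=0$ and $y_1=m$, it is defined by the closed conditions $x_m=\infty$, $x_l=y_{l+1}$ for $l<m$, and $y_l=1$ for $l>m$. Lemma 4 therefore applies. This family depends on neither $\mathcal R$ nor the estimator, as Corollary 1 requires.

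If $\sigma(x)=0$, then $y(x)$ is eventually $1$. By (11) and Lemma 3(b), $\tau_k(P^x)=O(1/k)$. Thus $P^x\in\mathcal I(r)$ for every $r\in\mathcal R$, and so $\psi_n(x)\to1$.

**The rate $r^*$.** For $j\ge1$ and $a\in\mathbb N^{j-1}$, consider the point $(a,\infty,1,1,\dots)$. Choose $n_a\ge j$ such that $\psi_{n_a}$ exceeds $1/2$ at this point. By continuity there is $m_a\in\mathbb N$ such that

$$\psi_{n_a}(x)>\tfrac12\quad\text{if $x$ begins with $a$,}\quad x_j\ge m_a,\quad\text{and }x_l=1\text{ for }j<l\le j+m_a.\tag{12}$$

Choose integers $G(j)$ recursively so that

$$G(j)>\sum_{l<j}G(l),\qquad G(j)\ge m_a\quad\text{for all }a\in\prod_{l<j}[G(l)].$$

Define $r^*_k=2^{-j}$ for $8G(j)\le k<8G(j+1)$, and $r_k^*=1$ for $k<8G(1)$.

**A mixture on which the estimator fails.** Suppose that some $r\in\mathcal R$ is not $O(r^*)$. Then $r_k>r_k^*$ infinitely often. By monotonicity,

$$r_{8G(j)}\ge2^{-j}\tag{13}$$

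for infinitely many $j$. Select indices $j_1<j_2<\cdots$ satisfying (13), with $j_{b+1}>j_b+G(j_b)$ for all $b$. Let $x_l=G(l)$ if $l$ is selected, and $x_l=1$ otherwise.

Then $\sigma(x)=1$. On the other hand, (12) applies at every selected index, so $\psi_n(x)>1/2$ for infinitely many $n$. By Lemma 3(c), the estimator is not consistent at $P^x$.

**The weights of this mixture.** Put $S_l=x_1+\dots+x_l$. For $l\ge j_1$, let $j$ be the last selected index with $j\le l$. Then $S_l\le2G(j)+l$. There are two cases.

- If $l\le2G(j)$, then $2S_l\le8G(j)$, and (13) gives $r_{2S_l}\ge2^{-j}\ge2^{-l}$.
- If $l>2G(j)$, then $2S_l\le4l$, and $r_{2S_l}\ge1/(4l)\ge2^{-l}/4$.

Now let $l>j_1$ and $2S_{l-1}\le k<2S_l$. By (11) and Lemma 3(b),

$$\tau_k(P^x)\le2^{1-l}+\frac{C}{\lfloor k/2\rfloor}\le8r_{2S_l}+\frac{3C}k\le(8+3C)\,r_k .$$

Hence $P^x\in\mathcal I(r)$, which contradicts (i). Every $r\in\mathcal R$ is therefore $O(r^*)$. ∎

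### D.3 Proof of Theorem 5

We use two classical facts.

- Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection [17, Theorem 13.7].
- For every countable ordinal $\alpha\ge1$, some Borel subset of $X=\{0,1\}^{\mathbb N}$ lies outside the additive Borel class $\mathbf\Sigma^0_\alpha$ [17, Theorem 22.4].

Suppose that $\Psi$ exists. Since $\mathcal M$ has a countable base, there is a single countable ordinal $\alpha$ such that $\Psi^{-1}(O)\in\mathbf\Sigma_\alpha^0$ for every open $O\subset\mathcal M$. Choose a Borel set $E\subset X$ outside $\mathbf\Sigma^0_\alpha$.

Take closed sets $F_0,F_1\subset\mathbb N^{\mathbb N}$ and continuous bijections $\phi_0:F_0\to X\setminus E$ and $\phi_1:F_1\to E$. The set

$$\Gamma=\{(\phi_\sigma(y),\sigma,y):\sigma\in\{0,1\},\ y\in F_\sigma\}$$

is closed and contains exactly one point above each $x$. Its label is $\sigma(x)=\mathbf 1_E(x)$.

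By Lemma 4, each $P^x$ is an identifiable infinite mixture, so $\Psi(q_x)=P^x$. Lemma 3(c) gives

$$E=\{x:q_x\in\Psi^{-1}(O_1)\}.$$

The map $x\mapsto q_x$ is continuous, and $\mathbf\Sigma^0_\alpha$ is preserved by continuous preimages. Thus $E\in\mathbf\Sigma^0_\alpha$, a contradiction. ∎
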